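# No Induction Needed: A Short Proof that Sparse-Regression VAEs Have No Bad Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Wipf (2023) showed that a variational autoencoder (VAE) with a fixed dictionary and learnable column scales recovers the sparsest representation of its data at every local minimum. The result holds as the decoder variance tends to zero, provided that the generating rows have well-separated norms. Its proof is an induction over these norms, supported by asymptotic classifications of feasible solutions and covariance spectra. We give a short, self-contained proof that needs neither the induction nor the classifications. One Cauchy–Binet expansion shows that the data term is nearly diagonal for all decoder weights, so the first-order conditions can simply be added up. The argument also gives explicit separation constants, and it shows that local minima are already global at every sufficiently small positive variance.

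## 1. Introduction

A variational autoencoder (Kingma & Welling, 2014; Rezende et al., 2014) trains an encoder and a decoder jointly by minimizing an upper bound on the negative log-likelihood. This energy is nonconvex, and its local minima are understood for only a few architectures. One of these is the decoder $z\mapsto\Phi\,\mathrm{diag}[w_x]z$ with a known dictionary $\Phi$, for which finding the sparsest exact representation is NP-hard in general. Theorem 4.1 of Wipf (2023) states that every local minimum nevertheless finds it when the generating row norms decay quickly enough.

The original proof identifies the rows one scale at a time. It sorts feasible solutions into three asymptotic classes, bounds the singular values of the model covariance from both sides, and excludes the unwanted classes using partitioned inverses. It then repeats this analysis at the next scale. Our contributions are as follows:

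- We prove all four conclusions of that theorem while treating every scale at once. The only tools beyond matrix calculus are the Cauchy–Binet formula, the Cauchy–Schwarz inequality, and the implicit function theorem.
- The same proof gives an explicit decay ratio, exact support recovery at small positive decoder variance $\gamma$, and an $O(\gamma)$ error bound.

Section 3 fixes the model, and Section 4 states and discusses the result. The complete proof is Appendix A.

## 2. Related Work

**VAE Loss Surfaces:** Lucas et al. (2019) analyze affine decoders through probabilistic PCA. Lu et al. (2025) exclude bad minima for a modified VAE with an orthonormal dictionary, where the coordinates decouple. The closest work is Wipf (2023), and we know of no later proof of its theorem. We keep two of its ideas: eliminating the encoder, and testing stationarity by rescaling all weights or increasing the weight of a true column. None of its lemmas is assumed.

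**Sparse Bayesian Learning:** Eliminating the encoder leaves the multiple-response version of the cost of Tipping (2001). Guarantees for a single response with separated coefficients are due to Wipf & Rao (2005) and Wipf et al. (2011). For multiple responses, Wipf & Rao (2007) treat orthogonal rows, and Wipf et al. (2015) give further closely related guarantees. Two of our computations are standard in this literature. The trace identity in Step 2 is MacKay's (1992) count of well-determined parameters; see also Xiao & Slock (2026). The small-variance calculation in Step 4 parallels Ye et al. (2015, Section II-B) and Wipf (2023, Lemma C.6).

**Weighted Least Squares:** Weighted least-squares solutions are bounded uniformly over positive diagonal weights (Dikin, 1974; Stewart, 1989; Todd, 1990). One proof expands the solution in minors (Ben-Tal & Teboulle, 1990); see Forsgren & Sporre (2001) for extensions. Our Cauchy–Binet step is an instance of this classical device. What we add is its use to control all scales of the VAE problem together.

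## 3. The Sparse-Regression VAE

Let $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ be the data and $\Phi=[\phi_1,\dots,\phi_\kappa]\in\mathbb R^{d\times\kappa}$ the dictionary. The prior is $\mathcal N(0,I)$, the decoder is $\mathcal N(\Phi\,\mathrm{diag}[w_x]z,\gamma I)$, and the encoder is $q(z|x)=\mathcal N(W_zx,SS^\top)$ with $S$ invertible. For fixed $\gamma>0$ the energy is

$$
\mathcal L_\gamma(w_x,W_z,S)=\sum_{i=1}^n\Big(\tfrac1\gamma\,\mathbb E_{q(z|x_i)}\big\|x_i-\Phi\,\mathrm{diag}[w_x]z\big\|^2+d\log\gamma+\mathrm{tr}[SS^\top]-\log\det(SS^\top)+\|W_zx_i\|^2\Big).\tag{1}
$$

Write $\rho(U)$ for the number of nonzero rows of $U$ and $\pi_{(j)}[U]$ for its $j$-th largest Euclidean row norm. The sparsest representation of $X$ solves

$$
\min_U\ \rho(U)\quad\text{subject to}\quad X=\Phi U.\tag{2}
$$

We say that $\Phi$ has *full spark* if any $d$ or fewer of its columns are linearly independent. Wipf (2023) takes $\Phi=\Xi+\epsilon\Delta$, where $\Xi$ is arbitrary, $\epsilon>0$, and $\Delta$ has i.i.d. entries with a density. Such a dictionary has full spark almost surely, because the zero set of a nonzero polynomial has measure zero. We need no other property of it.

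## 4. The Recovery Guarantee

### 4.1. Main Result

Let $K\ge1$ be the ratio of the largest to the smallest absolute value among the nonzero $d\times d$ minors of $[\Phi\ \ I]$, and set

$$
\nu=\frac1{1+4dK}.
$$

**Theorem 4.1.** *Let $\Phi$ have full spark. Let $X=\Phi\widehat U$, where $\rho(\widehat U)<d$ and $\pi_{(j+1)}[\widehat U]\le\nu\,\pi_{(j)}[\widehat U]$ for $j=1,\dots,d-2$. Then for all sufficiently small $\gamma>0$ the energy (1) attains its minimum, and every local minimum $(w_x,W_z,S)$ has the following properties:*

*(i) it is a global minimum;*

*(ii) $\Phi\,\mathrm{diag}[w_x]W_zX=X+O(\gamma)$;*

*(iii) $\mathrm{diag}[w_x]W_zX=\widehat U+O(\gamma)$, and the support of $w_x$ is exactly the set of nonzero rows of $\widehat U$.*

*In addition,*

*(iv) $\widehat U$ is the unique solution of (2).*

*The threshold for $\gamma$ and the implied constants depend only on $\Phi$ and $\widehat U$.*

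**Interpretation of Theorem 4.1:** The energy is undefined at $\gamma=0$, so Wipf (2023, Appendix C.3) minimizes first and then lets $\gamma\to0$. By (i), every such limit of local minima is a limit of global minima, and in the limit (ii) and (iii) are exact equalities. The original theorem therefore follows with $\nu_1=\dots=\nu_{d-2}=\nu$, for every $n$ and every sparsity level below $d$.

### 4.2. Why All Scales Can Be Handled Together

Let $r=\rho(\widehat U)$, and let $a_1,\dots,a_\kappa$ be the rows of $A=\widehat U/\sqrt n$. Relabel the columns of $\Phi$ so that the norms $\|a_j\|$ are nonincreasing. For $w\in[0,\infty)^\kappa$ define

$$
W=\mathrm{diag}[w],\qquad \Sigma=\Phi W\Phi^\top+\gamma I,\qquad G=\Phi^\top\Sigma^{-1}\Phi,
$$

$$
Q=\mathrm{tr}[A^\top GA],\qquad D=\sum_{j\le r}G_{jj}\|a_j\|^2,\qquad F(w)=Q+\log\det\Sigma .
$$

Minimizing (1) reduces to minimizing $F$. The data term $Q$ differs from its diagonal part $D$ by cross terms between rows. The key estimate is $|G_{ij}|\le KG_{jj}$, valid for all $w$ and $\gamma$, which makes these cross terms small when the row norms decay.

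At a stationary point, Cauchy–Schwarz then bounds $Q$ by slightly more than $r$. Stationarity also makes $Q$ at least the effective dimension $d-\gamma\,\mathrm{tr}\,\Sigma^{-1}$ of the model. Since $r<d$, the active and true columns together are unable to span $\mathbb R^d$ when $\gamma$ is small. They are therefore linearly independent, and the problem decouples as $\gamma\to0$.

### 4.3. Further Remarks

**Orthogonal Rows:** The proof uses row decay only to obtain $Q\ge(1-\frac1{2d})D$. Mutually orthogonal rows give $Q=D$, so Theorem 4.1 also holds for them with no decay assumption. This is the regime of Wipf & Rao (2007).

**Dependence on the Dictionary:** Our $\nu$ depends on the realized $\Phi$, as do the implicit constants in the original proof. This is unavoidable.

**Proposition 4.2.** *Let $d=3$, $\kappa=5$, $n=1$, and $\widehat U=(1,t,0,0,0)^\top$ for any $t\in(0,1]$. For all $\Phi$ in a nonempty open set and all small $\gamma>0$, the energy (1) with $X=\Phi\widehat U$ has a local minimum with $w_{x,1}=w_{x,2}=0$.*

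For Gaussian $\Delta$ this open set has positive probability. Hence no ratio chosen before $\Phi$ is drawn can guarantee recovery almost surely. The proposition is proved in Appendix B and is not used for Theorem 4.1.

## 5. Conclusion

The absence of bad local minima in this model follows from an entrywise bound on $\Phi^\top\Sigma^{-1}\Phi$ and two sums of the first-order conditions. The resulting decay ratio is explicit but conservative, since $K$ is a worst case over all minors. We do not determine the best ratio for a given dictionary.

## References

Ben-Tal, A. and Teboulle, M. A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications*, 139, 1990.

Dikin, I. On the speed of an iterative process. *Upravlyaemye Sistemy*, 12, 1974.

Forsgren, A. and Sporre, G. On weighted linear least-squares problems related to interior methods for convex quadratic programming. *SIAM Journal on Matrix Analysis and Applications*, 23(1), 2001.

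Kingma, D. and Welling, M. Auto-encoding variational Bayes. *International Conference on Learning Representations*, 2014.

Lu, Y., Zhu, X., He, T., and Wipf, D. Sparse autoencoders, again? *International Conference on Machine Learning*, 2025.

Lucas, J., Tucker, G., Grosse, R., and Norouzi, M. Don't blame the ELBO! A linear VAE perspective on posterior collapse. *Advances in Neural Information Processing Systems*, 2019.

MacKay, D. Bayesian interpolation. *Neural Computation*, 4(3), 1992.

Rezende, D., Mohamed, S., and Wierstra, D. Stochastic backpropagation and approximate inference in deep generative models. *International Conference on Machine Learning*, 2014.

Stewart, G. On scaled projections and pseudoinverses. *Linear Algebra and its Applications*, 112, 1989.

Tipping, M. Sparse Bayesian learning and the relevance vector machine. *Journal of Machine Learning Research*, 1, 2001.

Todd, M. A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Operations Research*, 38(6), 1990.

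Wipf, D. Marginalization is not marginal: No bad VAE local minima when learning optimal sparse representations. *International Conference on Machine Learning*, 2023.

Wipf, D. and Rao, B. Comparing the effects of different weight distributions on finding sparse representations. *Advances in Neural Information Processing Systems*, 2005.

Wipf, D. and Rao, B. An empirical Bayesian strategy for solving the simultaneous sparse approximation problem. *IEEE Transactions on Signal Processing*, 55(7), 2007.

Wipf, D., Rao, B., and Nagarajan, S. Latent variable Bayesian models for promoting sparsity. *IEEE Transactions on Information Theory*, 57(9), 2011.

Wipf, D., Yun, J.-M., and Ling, Q. Augmented Bayesian compressive sensing. *Data Compression Conference*, 2015.

Xiao, F. and Slock, D. Large-system analysis of sparse Bayesian learning. *arXiv:2609.06560*, 2026.

Ye, J. C., Kim, J. M., and Bresler, Y. Improving M-SBL for joint sparse recovery using a subspace penalty. *arXiv:1503.06679*, 2015.

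## A. Proof of Theorem 4.1

We use the notation of Section 4.2. Since $a_j=0$ for $j\ge d$, the hypothesis gives $\|a_{j+1}\|\le\nu\|a_j\|$ for every $j$.

### A.1. Eliminating the Encoder

Given $(w_x,W_z,S)$, let $w=w_x^2$ entrywise and put

$$
M=\Phi\,\mathrm{diag}[w_x],\qquad H=I+\tfrac1\gamma M^\top M,\qquad E=H^{1/2}(W_z-M^\top\Sigma^{-1}),\qquad R=H^{1/2}S.
$$

**Lemma A.1.** *The point $(w_x,W_z,S)$ is a local (respectively, global) minimum of (1) if and only if $EX=0$, $R$ is orthogonal, and $w$ is a local (respectively, global) minimum of $F$ on $[0,\infty)^\kappa$. In that case $\mathrm{diag}[w_x]W_zX=WG\widehat U$.*

**Proof:** Evaluate the expectation in (1), complete the square in $W_zX$, and use $\det\Sigma=\gamma^d\det H$. This gives

$$
\mathcal L_\gamma=nF(w_x^2)+\|EX\|_F^2+n\big(\|R\|_F^2-\log\det(RR^\top)\big).
$$

The change of variables $(w_x,W_z,S)\mapsto(w_x,E,R)$ is a homeomorphism, so the three terms can be minimized separately, both locally and globally. The second is convex with minimum zero. The third has gradient $2n(R-R^{-\top})$, which vanishes exactly at orthogonal $R$. These points are global minima because $s-\log s\ge1$ for each eigenvalue $s$ of $RR^\top$. For the first term, entrywise squaring is a continuous open map onto $[0,\infty)^\kappa$, so minima in $w_x$ correspond to minima in $w$. Finally, $EX=0$ means $W_zX=M^\top\Sigma^{-1}\Phi\widehat U$, which gives the last claim. ∎

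### A.2. Bounding the Cross Terms

**Lemma A.2.** *Let $c=1-\frac1{2d}$. For all $w\ge0$, all $\gamma>0$, and all $i,j$,*

$$
|G_{ij}|\le KG_{jj}\qquad\text{and}\qquad Q\ge cD.
$$

**Proof:** Write $\Sigma=\Psi V\Psi^\top$, where $\Psi=[\Phi\ \ I]$, $V=\mathrm{diag}[v]$, and $v=(w,\gamma,\dots,\gamma)$. Then

$$
(1+G_{ij})\det\Sigma=\det(\Sigma+\phi_j\phi_i^\top)=\det\big([\phi_j\ \ \Psi V]\,[\phi_i\ \ \Psi]^\top\big).
$$

Expand the right side by Cauchy–Binet. The terms that omit the first column sum to $\det\Sigma$, so

$$
G_{ij}\det\Sigma=\sum_{|J|=d-1}\Big(\prod_{k\in J}v_k\Big)\det[\phi_i\ \ \Psi_J]\,\det[\phi_j\ \ \Psi_J],
$$

where $\Psi_J$ consists of the columns indexed by $J$. Each determinant on the right is zero or, up to sign, a nonzero $d\times d$ minor of $\Psi$. Hence

$$
\big|\det[\phi_i\ \ \Psi_J]\,\det[\phi_j\ \ \Psi_J]\big|\le K\det[\phi_j\ \ \Psi_J]^2 .
$$

Comparing term by term with the expansion of $G_{jj}\det\Sigma$ proves the first inequality. The second follows from

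$$
|Q-D|\le2\sum_{j<k}|G_{kj}|\,\|a_j\|\|a_k\|\le2K\sum_jG_{jj}\|a_j\|^2\sum_{m\ge1}\nu^m=\frac D{2d}.\qquad∎
$$

### A.3. Locating the Decoder Weights

Let $b_i$ denote row $i$ of $GA$. Since $\partial F/\partial w_i=G_{ii}-\|b_i\|^2$, every local minimum of $F$ satisfies

$$
\|b_i\|^2\le G_{ii}\ \text{ for all } i,\qquad\text{with equality if } w_i>0.\tag{3}
$$

**Lemma A.3.** *For all small $\gamma$, at most one $w\ge0$ satisfies (3). Any such $w$ has support $\{1,\dots,r\}$ and satisfies $WGA=A+O(\gamma)$.*

**Proof:** If $r=0$, then $\|b_i\|^2=0<G_{ii}$ forces $w=0$. Assume $r\ge1$, and let $w$ satisfy (3). All constants and thresholds below depend only on $\Phi$ and $A$.

*Step 1: The data term is at most $d-\frac12$.* By (3) and Cauchy–Schwarz,

$$
Q=\sum_{j\le r}\langle a_j,b_j\rangle\le\sum_{j\le r}\|a_j\|\sqrt{G_{jj}}\le\sqrt{rD}.
$$

Lemma A.2 gives $D\le Q/c$, so $Q\le r/c$. Since $r\le d-1$,

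$$
Q\le d-\tfrac12\qquad\text{and}\qquad D\le d.\tag{4}
$$

*Step 2: The covariance is nearly singular.* We have $GWG=G-\gamma\Phi^\top\Sigma^{-2}\Phi\preceq G$. The equalities in (3) therefore give

$$
d-\gamma\,\mathrm{tr}\,\Sigma^{-1}=\sum_iw_iG_{ii}=\sum_iw_i\|b_i\|^2=\mathrm{tr}[A^\top GWGA]\le Q.
$$

By (4), $\mathrm{tr}\,\Sigma^{-1}\ge1/(2\gamma)$.

*Step 3: Fewer than $d$ columns are true or active.* Let $T=\{1,\dots,r\}\cup\{i:w_i>0\}$. For $i\le r$, (4) gives $G_{ii}\le d/\|a_r\|^2$. For $w_i>0$, (3), Lemma A.2 and (4) give

$$
\sqrt{G_{ii}}=\|b_i\|\le K\sum_{j\le r}G_{jj}\|a_j\|\le\frac{KD}{\|a_r\|}\le\frac{Kd}{\|a_r\|}.
$$

Thus $G_{ii}\le C:=(Kd/\|a_r\|)^2$ for every $i\in T$. If $T$ contained a set $J$ of size $d$, then $\Phi_J$ would be invertible by full spark, and

$$
\frac1{2\gamma}\le\mathrm{tr}\,\Sigma^{-1}\le\|\Phi_J^{-1}\|_{\mathrm{op}}^2\sum_{i\in J}G_{ii}\le\|\Phi_J^{-1}\|_{\mathrm{op}}^2\,dC.
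$$

There are finitely many sets $J$, so this is impossible for small $\gamma$. Hence $|T|<d$, and the columns of $\Phi_T$ are independent.

*Step 4: The weights are nearly correct.* Let $B=(\Phi_T^\top\Phi_T)^{-1}$, and let $G_T,W_T$ be the principal submatrices on $T$. Because $w$ vanishes outside $T$, we have $\Sigma\Phi_TB=\Phi_T(W_T+\gamma B)$. Multiplying on the left by $\Phi_T^\top\Sigma^{-1}$ shows that

$$
G_T=(W_T+\gamma B)^{-1}.\tag{5}
$$

The matrix $G_T$ is positive semidefinite with diagonal at most $C$, and $B$ is one of finitely many matrices. So $W_TG_T=I-\gamma BG_T=I+O(\gamma)$. Since the rows of $A$ vanish outside $T$, it follows that

$$
w_iG_{ii}=1+O(\gamma),\qquad w_ib_i=a_i+O(\gamma)\qquad(i\in T).\tag{6}
$$

The second relation gives $WGA=A+O(\gamma)$, as both sides vanish outside $T$. The first gives $w_i\ge1/(2C)$ on $T$ for small $\gamma$, so (3) is an equality there. Multiplying that equality by $w_i^2$ and using (6) yields

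$$
w_i=\|a_i\|^2+O(\gamma)\qquad(i\in T).\tag{7}
$$

For small $\gamma$, the lower bound on $w_i$ now forces $a_i\ne0$ for all $i\in T$. Thus $T=\{1,\dots,r\}$, and this is the support of $w$.

*Step 5: Uniqueness.* By (5), the $r$ functions $G_{ii}-\|b_i\|^2$ of $(w_1,\dots,w_r,\gamma)$ extend smoothly to a neighborhood of $(\widehat w,0)$, where $\widehat w_i=\|a_i\|^2$. At $\gamma=0$ they equal $1/w_i-\|a_i\|^2/w_i^2$. They vanish at $\widehat w$, where their Jacobian in $w$ is the invertible matrix $\mathrm{diag}[\|a_i\|^{-4}]$. By the implicit function theorem, they have exactly one common zero in a fixed neighborhood of $\widehat w$ for each small $\gamma$. By (7), every solution of (3) is that zero once $\gamma$ is small enough. ∎

### A.4. Deriving the Four Conclusions

For fixed $\gamma>0$, $F$ is continuous and $F\ge\log\det\Sigma\to\infty$ as $\|w\|\to\infty$. So $F$ has a global minimum, and by Lemma A.3 it has no other local minimum when $\gamma$ is small. Lemma A.1 then shows that (1) attains its minimum and that (i) holds. The same two lemmas give the support of $w_x$ and

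$$
\mathrm{diag}[w_x]W_zX=\sqrt n\,WGA=\widehat U+O(\gamma).
$$

This proves (iii), and multiplying by $\Phi$ proves (ii).

For (iv), suppose $X=\Phi U$, where the nonzero rows of $U$ form a set $J$ with $|J|\le r$. Take $w$ to be the indicator vector of $J$ and put $M=\Phi W$. Then $X=MU$ and $\Sigma=MM^\top+\gamma I$, so

$$
nQ=\mathrm{tr}[U^\top M^\top\Sigma^{-1}MU]\le\|U\|_F^2\qquad\text{for every }\gamma>0.
$$

By Lemma A.2, each $G_{jj}$ with $j\le r$ stays bounded as $\gamma\to0$. On the other hand, $G_{jj}\ge\|P\phi_j\|^2/\gamma$, where $P$ projects onto the orthogonal complement of the range of $\Phi_J$. So $\phi_j$ lies in that range. Since $|J|<d$, full spark forces $j\in J$. Hence $J=\{1,\dots,r\}$, and independence of these columns gives $U=\widehat U$. ∎

## B. Proof of Proposition 4.2

Let $p=(2,3,-3)^\top$, $q=(-1,-2,4)^\top$, and $\Phi^0=[\,p\ \ q/t\ \ I\,]$, so that $\Phi^0\widehat U=(1,1,1)^\top$. At $w^0=(0,0,1,1,1)$ and $\gamma=0$ we have $\Sigma=I$. Thus $F$ is smooth in $(w,\gamma,\Phi)$ near $(w^0,0,\Phi^0)$, and at this point

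$$
\partial F/\partial w_1=22-4>0,\qquad\partial F/\partial w_2=(21-1)/t^2>0.
$$

Choose a small box $N=[0,\eta]^2\times[1-\eta,1+\eta]^3$ on which both derivatives stay positive. On the face $w_1=w_2=0$ we have $F=\sum_{i=3}^5(1/w_i+\log w_i)$, so $w^0$ is the unique minimizer over $N$.

For $(\gamma,\Phi)$ near $(0,\Phi^0)$, compactness shows that both derivatives remain positive on $N$ and that minimizers over $N$ remain close to $w^0$. These minimizers therefore have $w_1=w_2=0$ and are local minima on $[0,\infty)^5$. For $\gamma>0$, Lemma A.1 with $E=0$ and $R=I$ turns them into local minima of (1). ∎
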